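# Gradient perturbation in micro-batch contrastive learning: a short proof by deleting one negative

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Duan, Ying and Dong used the multivariate Delta method to expand the bias and covariance of the InfoNCE gradient for a fixed positive pair, unit-norm embeddings and $M$ independent, identically distributed negatives. We derive both expansions from one four-line calculation, in which a single negative is deleted from the partition function. The calculation uses independence, additivity of variances and a Lipschitz bound for $u^{-1}$ and $u^{-2}$. It needs no multivariate Taylor expansion, limit theorem or higher-moment inequality for sums. It also weakens the moment assumption on the weighted gradient contributions from third to second order, and improves the covariance remainder from $o(M^{-1})$ to $O(M^{-3/2})$. A separate argument shows that, under the original third-moment assumption, the embeddings need not be normalized.

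**Keywords:** contrastive learning; micro-batch; gradient perturbation; ratio estimator; leave-one-out

**Mathematics Subject Classification:** 62F12, 68T07

## 1. Introduction

The InfoNCE loss [2] compares a positive pair with sampled negatives through a shared partition function. Its limit for many negatives was identified by Wang and Isola [3], and Whiteley [4] showed that the normalized risk approaches this limit at rate $O(M^{-1})$. Training, however, depends on the gradient, which is a ratio of two dependent random sums. The main theorem of Zhao et al. [1, Theorem 3.2] gives the terms of order $M^{-1}$ in the bias and covariance of this ratio, with remainders $O(M^{-3/2})$ and $o(M^{-1})$ respectively.

Such ratios have long been studied in survey sampling [5, 6] and importance sampling [7]. The closest general results are those of Deligiannidis et al. [8], for the bias, and Daudel and Roueff [9], for the bias and variance. Under weak moment conditions they identify the leading coefficients as limits, without a rate and without a fixed positive term. Arguments that give rates [1, 10, 11] expand the ratio and then control the remainder through third or higher moments of sample means.

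We avoid that step. Exact identities express both the bias and the covariance through products of two sums divided by a power of the partition function. The expectation of such a product can be read off after one negative is deleted. The contributions are as follows:

- We give a self-contained proof of the full theorem of [1], in which one lemma yields both expansions (Section 3).
- For unit-norm embeddings and i.i.d. negatives, this proof needs only a second moment and gives the covariance remainder $O(M^{-3/2})$.
- Under the third-moment assumption of [1], we prove the same expansions without normalization (Section 4).

The ingredients are classical. Writing the bias of a ratio as a covariance with its denominator goes back to Hartley and Ross [5]. Deleting one summand is a standard device of Stein's method [12] and, as we recall, also begins the bias proof in [8]. Our contribution is to arrange these ideas so that one estimate proves the whole theorem.

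## 2. Preliminaries

We follow the notation of [1]. Fix the parameter $\theta$, a temperature $\tau>0$ and a positive pair $(x,t^+)$. The negatives $T_1^-,\dots,T_M^-$, where $M\ge1$, are drawn from a distribution $p_T$. All expectations are over the negatives. The score $s_\theta(x,t)$ is differentiable in $\theta$. Except in Section 4, it is an inner product of unit vectors, as in [1].

Define

$$
U_+=e^{s_\theta(x,t^+)/\tau},\quad h_+=\tfrac1\tau\nabla_\theta s_\theta(x,t^+),\quad U_j=e^{s_\theta(x,T_j^-)/\tau},\quad V_j=\nabla_\theta U_j .
$$

Since the scores lie in $[-1,1]$,

$$
a\le U_+,\,U_j\le a^{-1},\qquad a=e^{-1/\tau}. \tag{2.1}
$$

The partition function and the gradient of the InfoNCE loss $-\log(U_+/S)$ are

$$
S=U_++\sum_{j=1}^M U_j,\qquad \hat g_M=-h_++\frac{U_+h_++\sum_{j=1}^M V_j}{S}. \tag{2.2}
$$

Put $\mu_U=\mathbb E U_1$, $\mu_V=\mathbb E V_1$ and $r=\mu_V/\mu_U$. The infinite-negative objective is

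$$
\mathcal J_\infty=-s_\theta(x,t^+)/\tau+\log\mu_U .
$$

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Every $O(\cdot)$ bound holds for all $M\ge1$, with a constant independent of $M$.

## 3. Theoretical diagnosis: gradient perturbation by deletion of one negative

The following lemma says that, in a second moment, the random denominator $S$ may be replaced by $M\mu_U$.

**Lemma 3.1** (Second moments with a random denominator). *Let $(U_j,X_j)_{j\ge1}$ be i.i.d. in $\mathbb R\times\mathbb R^n$, with*

$$
U_1\ge a>0,\qquad \mathbb E U_1^2<\infty,\qquad \mathbb E X_1=0,\qquad \mathbb E\big[U_1|X_1|^2\big]<\infty .
$$

*Let $U_+\ge a$ and $X_0\in\mathbb R^n$ be constants. Put $S=U_++\sum_{j=1}^MU_j$ and $Y=X_0+\sum_{j=1}^MX_j$. Then, for $p=1,2$,*

$$
\mathbb E\left[\frac{YY^\top}{S^p}\right]=\frac{M\operatorname{Cov}(X_1)}{(M\mu_U)^p}+O(M^{1/2-p}). \tag{3.1}
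$$

*Proof.* The sums $S'=S-U_1$ and $Y'=Y-X_1$ are jointly independent of $(U_1,X_1)$. Since variances add, $\mathbb E|Y'|$ and $\mathbb E|S'-M\mu_U|$ are $O(\sqrt M)$. By $|Y|\le|X_1|+|Y'|$ and independence, so are $\mathbb E|Y|$ and $\mathbb E[U_1|X_1||Y|]$.

The numbers $S$, $S'$ and $M\mu_U$ lie in $[aM,\infty)$, where $u\mapsto u^{-p}$ has Lipschitz constant $L=p(aM)^{-p-1}$. Write $\approx$ for equality up to $O(M^{1/2-p})$. Then

$$
\begin{aligned}
\mathbb E\big[YY^\top S^{-p}\big]
&\approx M\,\mathbb E\big[X_1Y^\top S^{-p}\big]
&&\text{error}\le |X_0|\,(aM)^{-p}\,\mathbb E|Y|\\
&\approx M\,\mathbb E\big[X_1Y^\top (S')^{-p}\big]
&&\text{error}\le ML\,\mathbb E\big[U_1|X_1||Y|\big]\\
&= M\operatorname{Cov}(X_1)\,\mathbb E\big[(S')^{-p}\big]\\
&\approx M\operatorname{Cov}(X_1)\,(M\mu_U)^{-p}
&&\text{error}\le ML\,\mathbb E|X_1|^2\,\mathbb E|S'-M\mu_U| .
\end{aligned}
\tag{3.2}
$$

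The first line expands the left factor $Y$ and uses the symmetry of the indices $1,\dots,M$. The second and fourth use the Lipschitz bound. The third uses $Y=X_1+Y'$, independence and $\mathbb EX_1=0$. □

**Theorem 3.2** (Finite-negative bias and covariance). *In the unit-norm setting of Section 2, assume:*

*(i) the pairs $(U_j,V_j)$ are i.i.d., with a law that does not depend on $M$;*

*(ii) $\mathbb E|V_1|^2<\infty$;*

*(iii) $p_T$ does not depend on $\theta$, and differentiation commutes with expectation.*

*Then $g_\infty=\nabla_\theta\mathcal J_\infty$ equals $-h_++r$, and*

$$
\mathbb E\hat g_M-g_\infty=\frac1M\left[\frac{U_+}{\mu_U}(h_+-r)-\frac{\operatorname{Cov}(V_1,U_1)}{\mu_U^2}+\frac{\mu_V\operatorname{Var}(U_1)}{\mu_U^3}\right]+O(M^{-3/2}), \tag{3.3}
$$

$$
\operatorname{Cov}(\hat g_M)=\frac{\operatorname{Cov}(V_1-rU_1)}{M\mu_U^2}+O(M^{-3/2}). \tag{3.4}
$$

*Proof.* By (iii), $\nabla_\theta\mu_U=\mu_V$, which gives $g_\infty=-h_++r$. Put

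$$
W_0=U_+(h_+-r),\qquad W_j=V_j-rU_j\quad(j\ge1),\qquad W=\sum_{j=0}^MW_j .
$$

Then $\mathbb EW_1=0$, and (2.2) gives

$$
\hat g_M-g_\infty=\frac WS=\frac1{M\mu_U}\left[W-\frac{W(S-M\mu_U)}{S}\right]. \tag{3.5}
$$

By (2.1) and (ii), Lemma 3.1 applies to $X_0=(U_+,W_0)$ and $X_j=(U_j-\mu_U,W_j)$, for which $Y=(S-M\mu_U,W)$. The off-diagonal block of (3.1) for $p=1$ and the lower diagonal block for $p=2$ are

$$
\mathbb E\frac{W(S-M\mu_U)}{S}=\frac{\operatorname{Cov}(W_1,U_1)}{\mu_U}+O(M^{-1/2}),\qquad
\mathbb E\frac{WW^\top}{S^2}=\frac{\operatorname{Cov}(W_1)}{M\mu_U^2}+O(M^{-3/2}).
$$

The first formula and (3.5) give (3.3), because $\mathbb EW=W_0$ and

$$
\operatorname{Cov}(W_1,U_1)=\operatorname{Cov}(V_1,U_1)-r\operatorname{Var}(U_1).
$$

The second gives (3.4) after subtracting the outer square of the bias, which is $O(M^{-2})$ by (3.3). □

**Analysis.** Theorem 3.2 of [1] assumes

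$$
\mathbb E\big[(U_1+|V_1|)^3\big]<\infty \tag{3.6}
$$

in place of (ii), and has $o(M^{-1})$ in (3.4). It is therefore contained in the theorem above.

The proof also shows where each term comes from. The positive pair contributes the mean $W_0$ of the numerator. The other two bias terms together equal $-\operatorname{Cov}(W_1,U_1)/(M\mu_U^2)$. Thus the negative-sampling bias and the gradient covariance come from two blocks of the same matrix $\operatorname{Cov}(X_1)$.

The constants depend only on $\tau$, $|h_+|$ and $\mathbb E|V_1|^2$. They contain powers of $e^{1/\tau}$, so we make no claim of numerical accuracy for very small batches.

The other theorem of [1], Theorem 4.3, states that the decoupled gradient is unbiased for its population objective. It is proved there by linearity of expectation and needs no simplification.

## 4. Removing the normalization

The proof of Theorem 3.2 is complete. The proof in [1] also relies on unit-norm embeddings, to keep the denominator away from zero. This section shows that the third-moment condition makes that assumption unnecessary.

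**Theorem 4.1** (Unnormalized scores). *Let the scores be arbitrary real numbers, differentiable in $\theta$. Under (i), (iii) and (3.6), the conclusions of Theorem 3.2 hold.*

*Proof.* For the vectors $X_j$ used above, (3.6) makes $\mathbb EU_1^2$, $\mathbb E|X_1|^2$ and $\mathbb E[U_1|X_1|^2]$ finite. Also $S\ge S'\ge U_+>0$, so every expectation in (3.2) exists. It suffices to bound the three errors in (3.2) without using $S'\ge aM$.

Let $q=\mathbb P(U_1\ge\mu_U)>0$ and $c=\min(U_+,\mu_U)>0$. The number $K$ of indices $j\in\{2,\dots,M\}$ with $U_j\ge\mu_U$ is binomial with parameters $M-1$ and $q$, and $S'\ge c(K+1)$. For each integer $k\ge1$, a classical calculation gives

$$
\mathbb E\frac1{(K+1)\cdots(K+k)}
=\frac{\sum_{i=0}^{M-1}\binom{M-1+k}{i+k}q^{i+k}(1-q)^{M-1-i}}{q^k\,M(M+1)\cdots(M+k-1)}
\le\frac1{(qM)^k}.
$$

Since $(K+1)\cdots(K+k)\le k!\,(K+1)^k$, it follows that

$$
\mathbb E\big[(S')^{-k}\big]\le k!\,(cqM)^{-k}. \tag{4.1}
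$$

By the mean value theorem and independence, the three errors are at most

$$
|X_0|\,\mathbb E\big[|Y|(S')^{-p}\big],
$$

$$
pM\Big(\mathbb E\big[U_1|X_1|^2\big]\,\mathbb E\big[(S')^{-p-1}\big]+\mathbb E\big[U_1|X_1|\big]\,\mathbb E\big[|Y'|(S')^{-p-1}\big]\Big),
$$

$$
pM\,\mathbb E|X_1|^2\;\mathbb E\Big[|S'-M\mu_U|\big((S')^{-p-1}+(M\mu_U)^{-p-1}\big)\Big].
$$

The variables $Y$, $Y'$ and $S'-M\mu_U$ have $L^2$ norms $O(\sqrt M)$. By Cauchy–Schwarz and (4.1), each error is $O(M^{1/2-p})$. Hence (3.1) holds, and the proof of Theorem 3.2 applies unchanged. □

## 5. Comparison with earlier proofs

Table 1 lists the tools used in the closest arguments that give a rate.

**Table 1.** Arguments for ratio expansions with a rate.

| Argument | Conclusion | Tools |
|---|---|---|
| Zhao et al. [1] | Bias and covariance, under (3.6) | Second-order Delta method for an $M$-dependent function; a separate first-order expansion; third-moment control of the remainders |
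| Jeunen and Gupta [10] | Mean squared error, for bounded scalar data | Exact linearization; Hoeffding's inequality; fourth moments of sums; a triple sum |
| Seshadri and Pal Majumder [11] | Variance, for bounded data with missing observations | Geometric series; a good event; higher moments of the denominator |
| Section 3 | Bias and covariance, under (ii) | Exact linearization and the calculation (3.2) |

In [1], control of the remainders is asserted in the last sentence of the proof. Writing it out requires bounding the expectation of a cubic Taylor remainder, usually by the Marcinkiewicz–Zygmund or Rosenthal inequality.

The linearization (3.5), without the positive term, is standard and appears in [10]. The exceptional events in [10, 11] allow for small denominators and would be unnecessary under (2.1). Their higher-moment estimates would remain. In Section 3, the only fact needed about the size of a random sum is that variances add.

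The limit theorems [8, Theorem 2.1] and [9, Theorem 1] allow more general weights than Theorem 3.2. They do not state the remainder $O(M^{-3/2})$ required in (3.3). Our comparison with those two papers concerns their statements, as we have not checked their proofs line by line.

## 6. Conclusions

For a fixed positive pair, unit-norm embeddings and i.i.d. negatives with square-integrable weighted gradient contributions, the bias and covariance expansions of the InfoNCE gradient follow from a single second-moment estimate. That estimate is proved by deleting one negative from the partition function. This gives the theorem of [1] with a weaker moment assumption and a stronger covariance remainder. Under the original third-moment assumption, the same calculation also covers unnormalized scores.
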